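# LEARNING ONLY THE ACTIVATION FUNCTIONS: OPTIMAL RATES FOR DEEP NETS OF FIXED SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine what a neural network of fixed size can learn as the number $k$ of Fourier terms in its activation functions grows. For almost every choice of frozen, unsaturated weights, a network with $\mathrm{poly}(d,s)$ neurons approximates all $s$-smooth functions of $d$ variables with error $O((k\log k)^{-s/d})$. No fixed network with bounded parameters does better, and least squares over the activations attains the exact minimax rate. One pass of stochastic gradient descent on the last layer of activations comes arbitrarily close to the minimax exponent for the intrinsic dimension of the inputs. Polynomial size requires depth: up to a polynomial, the number of neurons needed for error $O(k^{-\alpha})$ at depth $Q$ is $\alpha d\binom{\lfloor\alpha/Q\rfloor+d}{d}$. Our main tool is an interpolation formula of arbitrary order whose number of nodes does not depend on the dimension.

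## 1 INTRODUCTION

A neural network usually becomes a nonparametric estimator by growing. Eisenach et al. (2017) proposed another route. They fix the architecture, expand each activation function in a Fourier series with bounded coefficients, and let the number of terms $k$ increase with the sample size. They bound the gap between training and test error. They also report that training only the activations is successful, and that polynomial expansions are not.

A small gap does not make the test error small. The method rests on a prior question: can better activation functions take the place of more neurons? A positive answer is not obvious, because a fixed network contains only finitely many univariate functions, while the target is an arbitrary function of $d$ variables.

Kolmogorov's superposition theorem suggests storing a table of the target in an activation function. Reading one entry exploits only one derivative. The usual ways of exploiting $s$ derivatives read at least $\binom{s-1+d}{d}$ entries, and each reading costs a neuron. This number is exponential in $\min(s,d)$. We show that a deep network can avoid this cost and a shallow one cannot.

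The paper makes four contributions:

- A network of size $\mathrm{poly}(d,s)$ with generic frozen weights attains the optimal approximation and estimation rates, with no logarithmic loss.
- Nearly optimal rates are attained by stochastic gradient descent (SGD) on a convex problem, for any input distribution on an unknown set of low dimension.
- We determine, up to a polynomial, how many neurons a given rate requires at every depth $Q\ge12$. The lower bound allows trained weights and applies to generic smooth targets.
- With monomials in place of the Fourier basis, no fixed network has better than a logarithmic rate.

## 2 RELATED WORKS

Horowitz & Mammen (2007) obtain univariate rates when the regression function is itself a network of smooth univariate functions. We assume no such structure. Quantitative forms of the theorem of Kolmogorov (1957) are closer to our setting. Schmidt-Hieber (2021) transfers Hölder smoothness of order at most one to the outer function, and observes that higher orders do not transfer in his representation. Song et al. (2025) also treat orders at most one. Lai & Shen (2021) give rates for classes defined through the outer function. Shifted grids and additive addresses come from this tradition.

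Networks of fixed size can also be universal with one specially designed activation (Maiorov & Pinkus, 1999; Yarotsky, 2021). Li et al. (2026a) obtain minimax rates at a fixed architecture by letting the parameters grow. In such models a fixed number of parameters must hold all the bits of the target. Our coefficients are bounded and can be rounded to $O(\log k)$ bits. Li et al. (2026b) ask how fixed architectures should depend on smoothness and dimension, and what their optimization and generalization errors are. We answer the corresponding questions for learned activations.

Our interpolation formula adapts ideas from algebraic algorithms. Toom (1963) treats digits as the coefficients of a polynomial. Kedlaya & Umans (2011) evaluate polynomials from a few table entries. Björklund et al. (2019) and Bhargava et al. (2022) do so over finite fields by restricting to curves through tabulated points. Lemma A.1 is a real analogue of the last construction.

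Several other devices are borrowed. Trained scalars emulate a weight matrix in Giannou et al. (2023). Chazelle et al. (2004) store a function in several hash tables, and Müller et al. (2022) train such tables by gradient descent. Tabulating all short codes goes back to Arlazarov et al. (1970), and Yarotsky & Zhevnerchuk (2020) pack local data into single parameters. Our analysis of SGD follows Bach & Moulines (2013) and Jain et al. (2017). Our lower bound is a quantitative form of Hilbert's count of Taylor coefficients; see Vitushkin (2004).

## 3 NETWORKS WITH FROZEN WEIGHTS

### 3.1 THE MODEL

Fix $0\le T<L$. We use the activation functions of Eisenach et al. (2017).

**Definition 3.1.** An $\mathrm{NPF}(L,T)$ activation of degree $k$ is
$$\sigma(u)=a_0+\sum_{i=1}^k\big(a_i\cos(i\pi\bar u/L)+a_i'\sin(i\pi\bar u/L)\big),$$
where $\bar u$ is the point of $[-L+T,L-T]$ nearest to $u$.

Networks are fully connected, with input in $[0,1]^d$, $d\ge2$, and a scalar affine output. Each hidden neuron has its own activation. Depth is the number of hidden layers, and weights include biases.

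**Definition 3.2.** Let $I=(-L+T,L-T)$. The weights are *unsaturated* if all first-layer preactivations lie in $I$ on $[0,1]^d$ and all other hidden biases lie in $I$.

All sufficiently small weights are unsaturated. "Almost every" refers to Lebesgue measure.

Write $|f|_i=\max_{|\beta|=i}\sup|\partial^\beta f|$. For an integer $s\ge1$, let $\mathcal B_s$ be the set of $f\in C^s(\mathbb R^d)$ with $|f|_i\le1$ for $0\le i\le s$. A set $\mathcal X\subset[0,1]^d$ has *dimension at most $D$* if it is covered by $O(m^D)$ cubes of side $1/m$.

The symbol $C_0$ denotes a sufficiently large absolute constant. Other constants may depend on all fixed quantities, including $d$, $s$, the weights and the covering constant of $\mathcal X$. They never depend on $k$, the sample size $n$, or the choice of $f\in\mathcal B_s$.

### 3.2 TRAINING THE LAST LAYER OF ACTIVATIONS

Let $\theta$ collect the Fourier coefficients of the last hidden layer, and let $w$ be the vector of weights from that layer to the output. The output $F_\theta(x)$ is affine in $\theta$. Its gradient $\phi(x)=\nabla_\theta F_\theta(x)$ satisfies $\|\phi(x)\|^2=(k+1)\|w\|^2$.

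**Algorithm 1** SGD for a network of fixed size

*Input:* frozen weights, a degree $k$, and a sample $(X_t,Y_t)_{t\le n}$

1. Set the activations below the last hidden layer as in Theorem 4.3. This step uses no data.
2. Put $\theta_0=0$ and $\gamma=1/((k+1)\|w\|^2)$.
3. For $t=1,\dots,n$, put $\theta_t=\theta_{t-1}-\gamma\,(F_{\theta_{t-1}}(X_t)-Y_t)\,\phi(X_t)$.
4. **return** $\hat f=F_{\bar\theta}$, where $\bar\theta=n^{-1}\sum_{t<n}\theta_t$.

## 4 APPROXIMATION AND GENERALIZATION BOUNDS

### 4.1 OPTIMAL RATES AT POLYNOMIAL SIZE

**Theorem 4.1.** Consider a network of depth $2\lceil8s/d\rceil+10$ and width $p\ge(ds)^{C_0}$. For almost every unsaturated choice of weights there are $M$ and $C$ with the following property. For every $k\ge2$ and $f\in\mathcal B_s$, there are NPF activations of degree $k$, with coefficients bounded by $M$, whose network $F$ satisfies
$$\sup_{[0,1]^d}|F-f|\le C(k\log k)^{-s/d}.$$
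Conversely, fix any architecture and any bound on its weights and coefficients. Even if the weights are trained, the worst error over $\mathcal B_s$ is $\Omega((k\log k)^{-s/d})$.

*Proof.* See Appendices A.5 and C.1. We split $f$ into $O(s+d)$ frequency bands. All but the last are read from tables by the formula of Lemma A.1. The last has a short code on each small cube. □

**Corollary 4.2.** Take the network of Theorem 4.1. Let $Y=f(X)+\xi$, where $f\in\mathcal B_s$, $X$ has any distribution on the cube, and $\xi$ is independent standard Gaussian noise. Let $\hat f$ minimize the squared error on $n$ independent observations over activations with coefficients bounded by $M$, with the output clipped to $[-1,1]$. For $k\asymp n^{d/(2s+d)}/\log n$,
$$\mathbb E(\hat f(X)-f(X))^2\le Cn^{-2s/(2s+d)}.$$

This is the minimax rate (Stone, 1982). Appendix B gives the proof.

### 4.2 RATES FOR STOCHASTIC GRADIENT DESCENT

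The minimization in Corollary 4.2 is not convex. An arbitrarily small loss in the exponent lets us confine all dependence on the target to the last layer.

**Theorem 4.3.** Let $\alpha>0$, $D\ge1$ and $0<\delta<1$ satisfy $\alpha D\le(1-\delta)s$. For an integer $q\ge1$, put $j=\lfloor2\alpha/q\rfloor$. Consider a network of depth $2q+10$ and width
$$p\ge(dsq/\delta)^{C_0}\binom{j+d}{d}^2.$$
For almost every unsaturated choice of weights and every $k$, there is a random choice of degree-$k$ activations below the last hidden layer, with coefficients bounded by $C$, such that the following holds. For each $\mathcal X$ of dimension at most $D$, with probability at least $1-Ck^{-2\alpha}$, every $f\in\mathcal B_s$ admits a vector $\theta$ with
$$\|\theta\|\le C,\qquad \sup_{\mathcal X}|F_\theta-f|\le Ck^{-\alpha}.$$

*Proof.* See Appendix A.4. The lower layers locate the interpolation nodes and hash them. The last layer stores the values of $f$. □

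The lower layers depend on neither $f$ nor $\mathcal X$. For $q=\lfloor2\alpha\rfloor+1$ the binomial factor equals one, and the size is polynomial in $d$, $s$ and $1/\delta$.

**Theorem 4.4.** In the setting of Theorem 4.3, let the observations be independent copies of $(X,Y)$. Suppose that $X\in\mathcal X$ almost surely, $\mathbb E[Y\mid X]=f(X)$ with $f\in\mathcal B_s$, and $\mathrm{Var}(Y\mid X)\le\tau^2$. Then Algorithm 1 satisfies
$$\mathbb E(\hat f(X)-f(X))^2\le C\left(\frac kn+k^{-2\alpha}\right).$$

*Proof.* See Appendix B. We treat the noise and the approximation error as separate inputs to a linear recursion. □

The choice $k=\lceil n^{1/(2\alpha+1)}\rceil$ gives every exponent below $2s/(2s+D)$. In particular, the degree $k=\lceil n^{1/7}\rceil$ of Eisenach et al. (2017) gives risk $O(n^{-6/7})$ whenever $s>3D$.

### 4.3 THE TRADE-OFF BETWEEN DEPTH AND SIZE

Each fixed network has a largest exponent that it can attain on generic smooth targets.

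**Theorem 4.5.** Suppose $1+N(N+d+j)<\binom{j+d}{d}$. There is a nonzero polynomial $\Psi$, depending only on $d,j,N$, with the following property. Let $f\in C^\infty(\mathbb R^d)$ and $\alpha>2Qj$. Suppose that for infinitely many $k$ there are degree-$k$ networks $F_k$ with at most $N$ hidden neurons, depth at most $Q$, uniformly bounded weights and coefficients, and
$$\|F_k-f\|_{L^1([0,1]^d)}=O(k^{-\alpha}).$$
Then $\Psi\big((\partial^\beta f(x))_{|\beta|\le j}\big)=0$ for all $x\in[0,1]^d$.

*Proof.* See Appendix C.2. At this accuracy the network must also match the derivatives of $f$ up to order $j$, and it has too few local parameters to match arbitrary ones. □

Almost every polynomial of degree $j$ violates this equation at the origin.

Let $N^*(d,\alpha,Q)$ be the least $N$ such that every $f\in C^\infty(\mathbb R^d)$ is approximated uniformly on the cube, with error $O(k^{-\alpha})$, by degree-$k$ networks with at most $N$ hidden neurons and depth at most $Q$. Weights and coefficients may depend on $f$ and $k$, but must stay bounded as $k\to\infty$.

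**Theorem 4.6.** For $d\ge2$, $\alpha\ge2$ and $Q\ge12$, with absolute implied constants,
$$\log N^*(d,\alpha,Q)\asymp\log(\alpha d)+\log\binom{\lfloor\alpha/Q\rfloor+d}{d}.$$
The upper bound is attained with generic frozen weights.

*Proof.* Appendix C.3 combines Theorems 4.3 and 4.5. □

For example, take $\alpha=d$. Polynomially many neurons suffice at depth proportional to $d$. Superpolynomially many are necessary at depth $o(d)$, and $2^{\Omega(d)}$ are necessary at bounded depth.

## 5 FOURIER VERSUS POLYNOMIAL EXPANSIONS

The construction uses two properties of the Fourier basis: it resolves fine detail, and bounded functions have bounded coefficient vectors. Monomials lack the second property.

**Proposition 5.1.** Let $T>0$, and replace Definition 3.1 by $\sigma(u)=\sum_{i\le k}a_i(\bar u/L)^i$. Fix an architecture and a constant $B$, and allow all weights and coefficients up to $k^B$ in magnitude. The worst uniform error over $\mathcal B_s$ is $\Omega((\log k)^{-2s/d})$.

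Appendix C.1 gives the proof. The result applies to every training method whose parameters remain polynomially bounded. It does not apply to orthogonal polynomials.

## 6 DISCUSSION AND CONCLUSIONS

For smooth regression, learning activation functions can replace both growing the network and training its weights. The required number of neurons is polynomial in dimension and smoothness when the network is deep enough, and Theorem 4.6 gives the cost of using fewer layers.

The rates are asymptotic in $k$, and their constants grow very quickly with $d$ and $s$. In Algorithm 1 the lower activations are set by a formula. We do not show that SGD finds them from a standard initialization. It also remains open whether SGD can attain the exact rate of Corollary 4.2 on a fixed network of polynomial size.

## REFERENCES

V. Arlazarov, E. Dinic, M. Kronrod, and I. Faradžev. On economical construction of the transitive closure of a directed graph. *Dokl. Akad. Nauk SSSR*, 194, 1970.

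F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. In *NIPS*, 2013.

V. Bhargava, S. Ghosh, M. Kumar, and C. K. Mohapatra. Fast, algebraic multivariate multipoint evaluation in small characteristic and applications. In *STOC*, 2022.

A. Björklund, P. Kaski, and R. Williams. Generalized Kakeya sets for polynomial evaluation and faster computation of fermionants. *Algorithmica*, 81, 2019.

B. Chazelle, J. Kilian, R. Rubinfeld, and A. Tal. The Bloomier filter. In *SODA*, 2004.

C. Eisenach, H. Liu, and Z. Wang. Nonparametrically learning activation functions in deep neural nets. Manuscript, 2017.

A. Giannou, S. Rajput, and D. Papailiopoulos. The expressive power of tuning only the normalization layers. In *COLT*, 2023.

J. Horowitz and E. Mammen. Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Annals of Statistics*, 35, 2007.

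P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, K. Pillutla, and A. Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). In *FSTTCS*, 2017.

K. Kedlaya and C. Umans. Fast polynomial factorization and modular composition. *SIAM J. Computing*, 40, 2011.

A. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114, 1957.

A. Kolmogorov and V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

M.-J. Lai and Z. Shen. The Kolmogorov superposition theorem can break the curse of dimensionality when approximating high dimensional functions. arXiv:2112.09963, 2021.

B. Li, Z. Shen, H. Yang, and S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710, 2026a.

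B. Li, H. Yang, and S. Zhang. Sobolev approximation by fixed-size neural networks with arbitrary accuracy. arXiv:2606.16975, 2026b.

V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25, 1999.

T. Müller, A. Evans, C. Schied, and A. Keller. Instant neural graphics primitives with a multiresolution hash encoding. *ACM Trans. Graphics*, 41, 2022.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48, 2020.

J. Schmidt-Hieber. The Kolmogorov–Arnold representation theorem revisited. *Neural Networks*, 137, 2021.

L. Song, Z. Cheng, J. D. Toscano, and L.-L. Wang. Explicit construction of approximate Kolmogorov superpositions with $C^2$ smoothness. arXiv:2508.04392, 2025.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

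A. Toom. The complexity of a scheme of functional elements realizing the multiplication of integers. *Dokl. Akad. Nauk SSSR*, 150, 1963.

A. Vitushkin. On Hilbert's thirteenth problem and related questions. *Russian Math. Surveys*, 59, 2004.

D. Yarotsky. Elementary superexpressive activations. In *ICML*, 2021.

D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. In *NeurIPS*, 2020.

## A CONSTRUCTION OF THE NETWORKS

We may assume that $k$ is large, since the constants absorb the remaining values.

The $\varepsilon$-entropy of a class is the logarithm of its covering number at radius $\varepsilon$ in the uniform norm on the cube. We use the theorem of Kolmogorov & Tikhomirov (1959) that the unit ball of $C^s([0,1]^d)$, and likewise $\mathcal B_s$, has $\varepsilon$-entropy $\Theta(\varepsilon^{-d/s})$ as $\varepsilon\to0$.

### A.1 INTERPOLATION WITH FEW NODES

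**Lemma A.1.** Let $s,J,m,b$ be positive integers, let $z_0\in\mathbb R^d$, and let $e_1,\dots,e_J\in\mathbb Z^d$ satisfy $\|e_i\|_\infty\le2b$. Put
$$z(t)=z_0+\frac1{mb}\sum_{i=1}^Je_it^{i-1},\qquad \lambda_t=\prod_{\substack{0\le t'\le sJ\\ t'\ne t}}\frac{1/b-t'}{t-t'}.$$
Then $\sum_t|\lambda_t|\le C$ and, for every $f\in C^s(\mathbb R^d)$,
$$\Big|f\Big(z_0+\frac1m\sum_{i=1}^Je_ib^{-i}\Big)-\sum_{t=0}^{sJ}\lambda_tf(z(t))\Big|\le C|f|_s\,m^{-s},$$
where $C$ depends only on $d,s,J$.

*Proof.* The first point is $z(1/b)$. The $\lambda_t$ are the Lagrange basis polynomials for the nodes $0,\dots,sJ$, evaluated at $1/b\in(0,1]$. They are therefore bounded.

Let $P$ be the Taylor polynomial of $f$ at $z_0$ of degree $s-1$. The univariate polynomial $P(z(t))$ has degree at most $sJ$, so $P(z(1/b))=\sum_t\lambda_tP(z(t))$. All these points are within $C/m$ of $z_0$, where $|f-P|\le C|f|_sm^{-s}$. □

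Thus a value on the grid of spacing $1/(mb^J)$ is recovered from $sJ+1$ values on the much coarser grid of spacing $1/(mb)$. The count does not involve $d$.

### A.2 PASSING TO FROZEN WEIGHTS

**Definition A.2.** A *blueprint* is a sequence of networks indexed by $k$, with a common architecture and bounded weights. Its activations $\rho$ are smooth and, for some $\eta>0$, satisfy
$$\sup_{\mathbb R}|\rho^{(i)}|\le C_ik^{(1-\eta)i}\qquad(i\ge0).$$

All signals in a blueprint are bounded. Hence any fixed smooth function can serve as an activation after a cutoff. In particular, a neuron can carry a value to the next layer unchanged.

**Lemma A.3.** Take a blueprint of depth $Q'$ and width $p'\ge d$. Let $p\ge p'^2$ and $B>0$. For almost every unsaturated choice of weights at depth $2Q'$ and width $p$, there are NPF activations of degree $k$ that reproduce the blueprint on the cube with error $O(k^{-B})$. Their coefficient vectors have bounded Euclidean norm. The exceptional set depends only on the two architectures. The last activations of the blueprint affect only the last layer of the new network.

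*Proof.* Write layer $\ell$ of the blueprint as $h^\ell=\rho(Wh^{\ell-1}+\zeta^\circ)$, with $h^0=x$. Call the inputs and the first $p'$ neurons of each even layer *active*. Give the other neurons of even layers the zero activation. We first arrange, with smooth activations, that the active neurons of layer $2\ell$ output $\epsilon h^\ell$ for a small constant $\epsilon$.

For neuron $i$ of layer $2\ell-1$, let $v_i$ and $v_i'$ be its weight vectors from and to the active neurons, and let $\zeta_i$ be its bias. For almost all weights, the matrices $v_i'v_i^\top$ span all matrices of the shape of $W$. Indeed, a suitable minor is a polynomial in the weights, and it is nonzero when these matrices include all matrix units. Thus $W=\sum_ic_iv_i'v_i^\top$ with bounded $c_i$.

Give neuron $i$ the activation $u\mapsto c_i(u-\zeta_i)$, multiplied by $\epsilon$ if $\ell=1$. The active neurons above receive $\epsilon Wh^{\ell-1}+\zeta'$, where $\zeta'$ is their frozen bias vector. Give them, coordinatewise, the activations
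$$u\mapsto\epsilon\rho\big((u-\zeta')/\epsilon+\zeta^\circ\big).$$
The frozen output weights are almost surely nonzero. We can therefore rescale the last activations, and add a constant to one of them, to obtain the blueprint's output exactly.

For small $\epsilon$, all relevant preactivations lie in a fixed compact subset of $I$. Multiply each activation by a smooth cutoff that equals one there and is supported in $I$. Extend it with period $2L$. Integrating by parts $i$ times bounds its Fourier coefficients at frequency $\nu$ by $C_i(k^{1-\eta}/\nu)^i$. Truncation at degree $k$ consequently costs $O(k^{1-\eta i})$ for every $i\ge2$.

The untruncated activations are $O(k)$-Lipschitz. By induction over layers, all signals change by $O(k^{2Q'+1-\eta i})$. For large $i$ this is $O(k^{-B})$, and the relevant preactivations stay in $I$. Parseval's identity bounds the coefficient vectors. □

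### A.3 READING A TABLE

Fix positive integers $s,c,q,U$ and an integer $j\ge0$. Put $J=cq$ and $R=d(J+1)+1$. Let $m,b,K$ be integers tending to infinity with $k$, such that
$$b\equiv1\pmod R,\qquad mb+b^c+K=O(k^{1-\eta})\quad\text{for some }\eta>0.$$
Put $G=Rmb$, and call the elements of $G^{-1}\mathbb Z^d$ *grid points*.

For $\nu\le U$, take an *address map*
$$H_\nu(z)=\sum_{l=1}^dH_{\nu l}(z_l),\qquad H_{\nu l}:G^{-1}\mathbb Z\to\{0,\dots,K\},$$
and a *table* $V_\nu:\{0,\dots,dK\}\to\mathbb R$, bounded uniformly in $k$.

**Lemma A.4.** There is a blueprint of depth $q+5$ and width at most $(dsJU(j+1))^{O(1)}\binom{j+d}{d}$, with an absolute exponent, in which only the last activations depend on the tables. Its output $F$ has the following property. If $x\in[0,1]^d$ and $f(z)=\sum_\nu V_\nu(H_\nu(z))$ at all grid points within $C/m$ of $x$, then for $1\le i\le j+1$,
$$|F(x)-f(x)|\le C\big(|f|_sm^{-s}+|f|_i(mb^J)^{-i}\big).\tag{A.1}$$

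*Proof.* **Nodes.** For a shift $r\in\{0,\dots,R-1\}$, put $x'=mx+(r/R)\mathbf 1$. With coordinatewise fractional parts, define
$$y_i=\{b^ix'\}\quad(0\le i\le J),\qquad e_i=by_{i-1}-y_i\quad(1\le i\le J),\qquad z_0=x-y_0/m.$$
The $e_i$ are digit vectors in $\{0,\dots,b-1\}^d$, the point $z_0$ is a grid point, and
$$x=z_0+\frac1m\sum_{i=1}^Je_ib^{-i}+\frac{y_J}{mb^J}.$$

Let $\ell_\beta$ be the Lagrange basis for total degree $j$ on $\{\beta\in\mathbb Z_{\ge0}^d:|\beta|\le j\}$. Let $x_\beta$ be the last expression with $y_J$ replaced by $\beta$. Interpolation reproduces Taylor polynomials of degree $i-1\le j$, so
$$f(x)=\sum_\beta\ell_\beta(y_J)f(x_\beta)+O\big(|f|_i(mb^J)^{-i}\big).$$
Apply Lemma A.1 to each $x_\beta$, with last digit $e_J+\beta$. We obtain grid points $z_{r\beta t}$ within $C/m$ of $x$ such that
$$\sum_\beta\sum_{t=0}^{sJ}\ell_\beta(y_J)\lambda_tf(z_{r\beta t})\tag{A.2}$$
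approximates $f(x)$ with the error in (A.1). Each $z_{r\beta t}$ is an affine function of $x,y_0,\dots,y_J$ with bounded coefficients.

**Digits.** Choose smooth 1-periodic functions $\Phi$ and $\chi\ge0$ as follows. At distance at least $1/(8R)$ from $\mathbb Z$, let $\Phi(u)=\{u\}$. Let $\chi=1$ at distance at most $1/(8R)$ from $\mathbb Z$, and $\chi=0$ at distance at least $1/(3R)$.

For every shift, layer 1 computes $\tilde y_0=\Phi(x')$ and $\chi(x')$. For $0\le a<q$, layer $a+2$ computes
$$\tilde y_{ca+i}=\Phi(b^i\tilde y_{ca})\quad\text{and}\quad\chi(b^i\tilde y_{ca}),\qquad1\le i\le c.$$
The input and all earlier values are carried forward. Let $S_r$ be the sum of all the $\chi$-outputs for shift $r$.

Call $r$ *safe* if all $d(J+1)$ numbers $b^ix'_l$ are at distance at least $1/(8R)$ from $\mathbb Z$. If $r$ is safe, then $\tilde y_i=y_i$ for all $i$. Otherwise, the first offending number is computed correctly modulo one, and $S_r\ge1$.

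Since $b\equiv1\pmod R$, we have $b^ix'_l\equiv b^imx_l+r/R\pmod1$. For each $(i,l)$, at most one shift brings this number within $1/(3R)$ of $\mathbb Z$. As $R>d(J+1)$, some shift has $S_r=0$.

**Weights of the nodes.** Take a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. Layer $q+2$ computes $\omega_r=\psi(S_r)$. These numbers vanish at unsafe shifts, and their sum lies in $[1,R]$. Layer $q+3$ computes $v=1/\sum_r\omega_r$.

The quantity $\pi_{r\beta}=v\,\omega_r\ell_\beta(\tilde y_J)$ is a polynomial of degree at most $j+2$ in $d+2$ variables. Powers of affine forms span these polynomials. Hence $\binom{j+d+4}{d+2}$ neurons per shift in layer $q+4$ make all the $\pi_{r\beta}$ available as linear combinations.

**Addresses.** Take a smooth $\varphi$ supported in $(-1/2,1/2)$, with $\varphi(u)=u$ for $|u|\le1/4$. The activation
$$u\mapsto\sum_{a\in\mathbb Z}K^{-1}H_{\nu l}(a/G)\,\varphi'(Gu-a)$$
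agrees with $H_{\nu l}/K$ on $G^{-1}\mathbb Z$. In layer $q+3$, apply these activations to the coordinates of the nodes computed from the $\tilde y_i$. Summing over $l$ gives bounded signals $A_{\nu r\beta t}$. They equal $H_\nu(z_{r\beta t})/K$ when $r$ is safe.

**Last layer.** Choose a constant $\epsilon_0>0$ with $|\epsilon_0\lambda_t\pi_{r\beta}|\le1/4$, and put
$$g_\nu(u)=\epsilon_0^{-1}\sum_aV_\nu(a)\varphi(Ku-a).$$
For each $(\nu,r,\beta,t)$, two neurons contribute
$$g_\nu\big(A_{\nu r\beta t}+\epsilon_0\lambda_t\pi_{r\beta}/K\big)-g_\nu(A_{\nu r\beta t})$$
to the output. If $r$ is unsafe, then $\pi_{r\beta}=0$ and the terms cancel, whatever the address is. If $r$ is safe, their difference is $\lambda_t\pi_{r\beta}V_\nu(H_\nu(z_{r\beta t}))$. The output is thus a convex combination of the sums (A.2), with weights $v\omega_r$. This proves (A.1).

All weights are bounded, and the $i$th derivative of every activation is $O((G+b^c+K)^i)$. So this is a blueprint. The width bound follows by counting the indices and using $\binom{j+d+4}{d+2}\le(j+d+4)^4\binom{j+d}{d}$. □

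### A.4 PROOF OF THEOREM 4.3

In Lemma A.4 take
$$c=\lceil2d/\delta\rceil,\quad U=\lceil(4\alpha+2)/\delta\rceil,\quad m=\lceil k^{\alpha/s}\rceil,\quad K=\lceil k^{1-\delta/4}\rceil.$$
Let $b$ be the least integer above $k^{1/(2c)}$ that is congruent to $1$ modulo $R$. Then
$$b^c=O(k^{1/2}),\qquad b^d=O(k^{\delta/4}),\qquad m\le m^D=O(k^{1-\delta}),$$
so the hypotheses hold with $\eta=\delta/4$. Choose all values of all the $H_{\nu l}$ independently and uniformly from $\{1,\dots,K\}$.

Let $Z$ be the set of grid points within $C/m$ of $\mathcal X$. Then $|Z|=O(m^Db^d)=O(k^{1-3\delta/4})$. Two distinct points have the same address under $H_\nu$ with probability at most $1/K$.

Say that $z$ is *alone* under $H_\nu$ if no other point of $Z$ has its address. The probability that some $z\in Z$ is alone under none of the maps is at most
$$|Z|(|Z|/K)^U=O(k^{1-U\delta/2})=O(k^{-2\alpha}).$$

Outside this event, choose for each $z$ one index $\nu$ under which it is alone, and set $V_\nu(H_\nu(z))=f(z)$. Set all other entries to zero. No other point writes to an entry that $z$ reads. Thus $f(z)=\sum_\nu V_\nu(H_\nu(z))$ on $Z$.

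Use (A.1) with $i=\min(s,j+1)$. Since $m^s\ge k^\alpha$ and $b^{J(j+1)}\ge k^{q(j+1)/2}\ge k^\alpha$, the error on $\mathcal X$ is $O(k^{-\alpha})$. Lemma A.3 transfers the blueprint to the frozen network and bounds $\|\theta\|$. The stated width suffices because $\alpha\le s$ and $j\le2s$. □

### A.5 PROOF OF THE UPPER BOUND IN THEOREM 4.1

**Decomposition.** Put $\mu=(\kappa k\log k)^{1/d}$, where the constant $\kappa>0$ is chosen last. We seek error $O(\mu^{-s})$. Let $\delta_\ell=2^{-\ell}$ and $\mu_\ell=\mu^{1-\delta_\ell}$. Let $\Lambda$ be the least integer with
$$10s\binom{s+d}{d}\delta_\Lambda\le1.$$
It is at most an absolute multiple of $s+d$.

Fix a Schwartz function with integral one and all higher moments zero. For $\ell\ge1$, let $P_\ell f$ be the convolution of $f$ with this kernel at scale $1/\mu_\ell$. Taylor's theorem and differentiation of the kernel give
$$|f-P_\ell f|_i\le C\mu_\ell^{i-s}\quad(0\le i\le s),\qquad |P_\ell f|_{2s}\le C\mu_\ell^s.$$
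Put $P_0f=0$, $f_\ell=P_\ell f-P_{\ell-1}f$ and $f_*=f-P_\Lambda f$. Then $f=f_1+\dots+f_\Lambda+f_*$. The $f_\ell$ are bounded, with
$$|f_\ell|_1\le C\mu_{\ell-1}^{1-s},\qquad |f_\ell|_{2s}\le C\mu_\ell^s.$$

**The functions $f_\ell$.** Apply Lemma A.4 with $2s$ in place of $s$, and with
$$j=0,\quad U=1,\quad c=d,\quad q=\lceil8s/d\rceil,\quad m\asymp\mu^{1-\delta_\ell/2},\quad b\asymp\mu^{\delta_\ell/4}.$$
Number the grid points of $[-1,2]^d$ by the injective address
$$H(z)=\sum_lG(z_l+1)(3G+1)^{l-1},$$
and store $f_\ell(z)$ at $H(z)$. Here $K=(3G+1)^d=O(k^{1-\delta_\Lambda/8})$, which also bounds $mb$ and $b^d$. So the lemma applies.

Since $J\ge8s$, the two terms of (A.1) are at most constant multiples of
$$\mu^{s(1-\delta_\ell)-2s(1-\delta_\ell/2)}=\mu^{-s},\qquad \mu^{(1-s)(1-2\delta_\ell)-(1-\delta_\ell/2)-2s\delta_\ell}\le\mu^{-s}.$$

**A codebook for $f_*$.** Write $\delta=\delta_\Lambda$. Now take $m=\lfloor(\kappa_1k)^{1/d}\rfloor$, with a small constant $\kappa_1$, and $b\asymp\mu^{s\delta}$. For large $k$,
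$$\mu_\Lambda\le m,\qquad b^d\le k^{1/4},\qquad |f_*|_1/(mb)\le C\mu_\Lambda^{-s}/b=O(\mu^{-s}).$$

Consider the functions $y\mapsto\mu^sf_*(z_0+y/m)$ on the unit cube. Their derivatives of order below $s$ are $O(\mu^{s\delta})$. Their derivatives of order $s$ are $O((\mu/m)^s)$. Discretize the Taylor coefficients at zero, and apply the Kolmogorov–Tikhomirov bound to the Taylor remainder. The entropy of this class at radius one is at most
$$\binom{s+d}{d}s\delta\log\mu+C+C(\mu/m)^d\le\tfrac1{10}\log k+C+2C(\kappa/\kappa_1)\log k,$$
where $C$ is independent of $\kappa$ and $\kappa_1$. If $\kappa/\kappa_1$ is small, the class therefore has a cover of radius one by at most $k^{1/4}$ functions. Number them from zero, and call their numbers *codes*.

**The network for $f_*$.** Use the construction of Lemma A.4 with $J=1$, $j=0$ and $U=1$. For each shift use only the node $z_0+e_1/(mb)$, with interpolation weight one. This node is within $1/(mb)$ of $x$ in each coordinate.

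We change how its address is computed. For a fixed shift, the corner $z_0$ is determined by $e_0=\lfloor x'\rfloor\in\{0,\dots,m\}^d$. The number
$$u=\sum_le_{0,l}(m+1)^{l-1-d}$$
identifies the corner and is affine in $(x,y_0)$ with bounded coefficients. Put $K=\lceil k^{1/2}\rceil$. One *code neuron* per shift maps $u$ to $b^d/K$ times the code of $y\mapsto\mu^sf_*(z_0+y/m)$. Adding $K^{-1}\sum_le_{1,l}b^{l-1}$ gives an address that identifies the code and $e_1$.

At that address, store $\mu^{-s}$ times the value of the coded function at $e_1/b$. These entries are bounded. Unsafe shifts cancel as before, so the output is within $O(\mu^{-s})$ of $f_*(x)$.

**Transfer.** Place the $\Lambda+1$ networks side by side, pad the last to depth $\lceil8s/d\rceil+5$, and add their outputs. The width is polynomial in $ds$. Every activation satisfies Definition A.2 except those of the code neurons, which we realize exactly.

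A code activation has prescribed values in $[0,1]$ at points separated by at least $1/(2\kappa_1k)$. Its other values do not affect the output. Choose the constant $\epsilon$ of Lemma A.3 under the assumption that these activations are bounded by $3$. This choice does not depend on $\kappa_1$ or $\kappa$. In the frozen network the prescribed points are separated by at least $\epsilon/(2\kappa_1k)$. Choose $\kappa_1$ so that this is at least $4L/k$, and then choose $\kappa$.

The Fejér kernel of degree $k$ and period $2L$, normalized to equal one at zero, is at most $\min(1,L^2/(ku)^2)$ for $|u|\le L$. Its translates to the prescribed points give an interpolation matrix with unit diagonal and off-diagonal row sums at most $2\sum_{i\ge1}(4i)^{-2}<1/4$. The values are therefore interpolated by a trigonometric polynomial of degree $k$, bounded by $\frac43(2+\frac14)=3$.

Use $\epsilon$ times this polynomial in the frozen network. It needs no truncation, and it is $O(k)$-Lipschitz by Bernstein's inequality. The rest of the proof of Lemma A.3 applies unchanged. □

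## B RISK BOUNDS

For a fixed architecture with bounded parameters, every activation is $O(k)$ in size and $O(k^2)$-Lipschitz. The output is thus a $k^{O(1)}$-Lipschitz function of $O(k)$ parameters. For $0<\varepsilon<1$, the $\varepsilon$-entropy of the class is
$$O(k\log(k/\varepsilon)).\tag{B.1}$$

*Proof of Corollary 4.2.* We use the following consequence of Lemma 4 of Schmidt-Hieber (2020). Suppose that the regression function and a class $\mathcal F$ are bounded by one, and the noise is standard Gaussian. Then least squares over $\mathcal F$ has risk at most an absolute multiple of
$$\inf_{F\in\mathcal F}\|F-f\|_\infty^2+(1+\mathcal H)/n,$$
where $\mathcal H$ is the entropy of $\mathcal F$ at radius $1/n$. Clipping increases neither term. Theorem 4.1 and (B.1) bound this expression by $C((k\log k)^{-2s/d}+k\log n/n)$. Substituting $k$ gives the claim. □

*Proof of Theorem 4.4.* Condition on the lower activations and fix any vector $\theta^\circ$. Put
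$$e=f-F_{\theta^\circ},\quad\xi_t=Y_t-f(X_t),\quad\phi_t=\phi(X_t),\quad\Sigma=\mathbb E\phi_t\phi_t^\top,\quad\Pi_t=I-\gamma\phi_t\phi_t^\top.$$
Here $I$ is the identity matrix, and we write $\|v\|_\Sigma^2=v^\top\Sigma v$. Since $\gamma\|\phi_t\|^2=1$, the matrix $\Pi_t$ is an orthogonal projection. We have $\theta_t-\theta^\circ=u_t+v_t$, where
$$u_0=-\theta^\circ,\quad u_t=\Pi_tu_{t-1}+\gamma e(X_t)\phi_t,\qquad v_0=0,\quad v_t=\Pi_tv_{t-1}+\gamma\xi_t\phi_t.$$
Bars will denote averages over $0\le t<n$.

Orthogonality gives $\|u_t\|^2=\|u_{t-1}\|^2-\gamma\langle u_{t-1},\phi_t\rangle^2+\gamma e(X_t)^2$. Summing and using convexity,
$$\mathbb E\|\bar u\|_\Sigma^2\le\frac{\|\theta^\circ\|^2}{\gamma n}+\mathbb Ee(X)^2.$$

Next, $\mathbb Ev_tv_t^\top\preceq\gamma\tau^2I$. Indeed, the cross terms vanish because $\mathbb E[\xi_t\mid X_t]=0$, and induction gives
$$\mathbb Ev_tv_t^\top\preceq\gamma\tau^2(I-\gamma\Sigma)+\gamma^2\tau^2\Sigma=\gamma\tau^2I.$$
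The conditional mean of $v_{t+i}$ given the first $t$ observations is $(I-\gamma\Sigma)^iv_t$. Since $0\preceq\gamma\Sigma\preceq I$,
$$\mathbb E\|\bar v\|_\Sigma^2\le\frac{2\gamma\tau^2}{n}\sum_{i\ge0}\mathrm{tr}\big(\Sigma(I-\gamma\Sigma)^i\big)\le\frac{2\tau^2p(2k+1)}n.$$

Now $\hat f-f=\langle\bar u+\bar v,\phi\rangle-e$. The conditional risk is therefore at most
$$C\big((1+\|\theta^\circ\|^2)k/n+\mathbb Ee(X)^2\big).$$
On the event of Theorem 4.3, take the vector supplied there. On its complement, which has probability $O(k^{-2\alpha})$, take $\theta^\circ=0$, for which $e$ is bounded. Averaging proves the theorem. □

## C LOWER BOUNDS

### C.1 ENTROPY BOUNDS

*Proof of the converse in Theorem 4.1.* Let $E$ be the worst error. By (B.1), the entropy of $\mathcal B_s$ at radius $E+2k^{-s}$ is $O(k\log k)$. The Kolmogorov–Tikhomirov theorem gives $E+2k^{-s}=\Omega((k\log k)^{-s/d})$. The term $k^{-s}$ is negligible because $d\ge2$. □

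*Proof of Proposition 5.1.* Since $|\bar u/L|\le1-T/L<1$, every activation is $O(k^B)$ in size and $O(k^B)$-Lipschitz. For a large constant $C$, deleting all terms of degree above $C\log k$ changes the output by at most $1/k$. Rounding the remaining $O(\log k)$ parameters to multiples of $k^{-C}$ changes it by at most another $1/k$. The class thus has entropy $O(\log^2k)$ at radius $2/k$. Compare with $\mathcal B_s$ as above. □

### C.2 PROOF OF THEOREM 4.5

Call $(\partial^\beta g(x))_{|\beta|\le j}$ the *jet* of $g$ at $x$. It has $\binom{j+d}{d}$ coordinates. The hypothesis implies $j\ge1$.

Consider a network with smooth activations and at most $N$ hidden neurons. By the chain rule, its jet at any point is a polynomial function of its output value, at most $N(N+d)$ connection weights, and the first $j$ derivatives of each activation at its preactivation. These are at most $1+N(N+d+j)$ quantities. The coordinates of the jet are therefore algebraically dependent. Multiply the resulting polynomials over the finitely many architectures to obtain $\Psi\ne0$. It vanishes on the jets of all such networks.

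Fix a closed cube $\mathcal U\subset[0,1]^d$ and a number $a$ with $2Q<a<\alpha/j$. Divide $\mathcal U$ into equal cubes of side $h\asymp k^{-a}$. On one of them, say $x_k+h[0,1]^d$, the mean of $|F_k-f|$ is $O(k^{-\alpha})$.

Each preactivation lies below, within or above $[-L+T,L-T]$. One of the at most $3^N$ patterns occurs on a set $x_k+hE$, where $E\subset[0,1]^d$ has measure at least $3^{-N}$. Replace each activation by its untruncated trigonometric polynomial or by the appropriate constant, according to this pattern. The resulting smooth network $g_k$ equals $F_k$ on $x_k+hE$.

For $i\ge1$, the activations of $g_k$ have $i$th derivatives of size $O(k^{i+1})$, hence $O(k^{2i})$. Induction over layers with the chain rule gives $|g_k|_i=O(k^{2Qi})$.

Choose $i\ge j$ with $(a-2Q)(i+1)\ge\alpha$. Let $P_k$ be the Taylor polynomial of degree $i$ at zero of $y\mapsto(f-g_k)(x_k+hy)$. Its remainder on the unit cube is $O((hk^{2Q})^{i+1})=O(k^{-\alpha})$. Thus
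$$\int_E|P_k|=O(k^{-\alpha}).$$

Among polynomials of degree at most $i$ with coefficient norm one, the measure of $\{|P|\le t\}$ in the unit cube tends to zero uniformly as $t\to0$. This follows from compactness, since a nonzero polynomial has a null zero set. Consequently $\int_E|P|\ge c\|P\|$ for all polynomials of this degree, with $c>0$ depending only on $d,i,N$.

All coefficients of $P_k$ are therefore $O(k^{-\alpha})$, and
$$|\partial^\beta(f-g_k)(x_k)|=O(k^{a|\beta|-\alpha})\to0\qquad(|\beta|\le j).$$
At a limit point of the $x_k$, the jet of $f$ is a zero of $\Psi$. Such a point exists in every cube $\mathcal U$, so continuity proves the theorem. □

### C.3 PROOF OF THEOREM 4.6

Put $\Gamma(j)=\log\binom{j+d}{d}$ and $j_0=\lfloor\alpha/Q\rfloor$. The function $\Gamma$ is increasing. It is subadditive, because a monomial of degree at most $i+j$ factors into monomials of degrees at most $i$ and $j$. Also $\Gamma(1)=\log(d+1)$.

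**Upper bound.** On the cube, every smooth function agrees with a multiple of an element of $\mathcal B_s$. Apply Theorem 4.3 with $\mathcal X=[0,1]^d$ and
$$D=d,\quad\delta=\tfrac12,\quad s=\lceil2\alpha d\rceil,\quad q=\min(\lfloor Q/2\rfloor-5,\lfloor2\alpha\rfloor+1).$$
Its success probability is positive for large $k$. Since $\lfloor Q/2\rfloor-5\ge Q/13$, we have $j\le26(j_0+1)$. Hence $\Gamma(j)\le26\Gamma(j_0)+26\log(d+1)$. The depth and the other factors in the width are polynomial in $\alpha d$.

**Lower bound.** Let $N=N^*(d,\alpha,Q)$. First, $N\ge d$. Otherwise each approximating network is constant along some unit vector. Passing to a convergent subsequence of these vectors shows that the target is constant along a direction, which fails for $\|x\|^2$.

The networks have depth at most $Q'=\min(Q,N)$. Put $j=\lceil\alpha/(2Q')\rceil-1$, so that $2Q'j<\alpha$. Every jet is attained by a polynomial, so Theorem 4.5 forces
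$$\frac{(j+1)(j+2)}2\le\binom{j+d}{d}\le1+N(N+d+j).$$
With $d\le N$, this gives $j\le4N$ and then $\binom{j+d}{d}\le7N^2$. It follows that $\alpha\le2Q'(j+1)\le10N^2$. Finally $j_0\le2(j+1)$, so
$$\Gamma(j_0)\le2\log(7N^2)+2\log(N+1).$$
Thus $\log(\alpha d)+\Gamma(j_0)$ is at most an absolute multiple of $\log N$. □
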